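\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Pro}{\operatorname{P}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{A Short Convergence Proof for Alternating Subgradient Methods
for Convex-Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang proved two convergence theorems for the projected subgradient method for
convex-concave saddle-point problems in Hilbert spaces. If the subgradients are bounded and
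the step sizes are square summable with divergent sum, then both the weighted average of
the function values and the function value at the weighted average of the iterates tend to
the saddle value. We prove the two theorems together, under the original hypotheses, in
about half a page.

The proof rests on one observation. The basic estimate for the method needs the
saddle-point inequalities only on average along the iterates, and by Jensen's inequality
the average of the iterates satisfies them in this sense. One lemma, applied at a
saddle-point and then at the average, gives both limits. It also gives error bounds whose
constants we show to be optimal.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be nonempty closed convex subsets of real Hilbert spaces $\mathcal{H}_1$
and $\mathcal{H}_2$. Neither set needs to be bounded. For a pair $z=(x,y)$ we put
$\norm{z}^2=\norm{x}^2+\norm{y}^2$. Let $f:X\times Y\to\mathbf{R}$ be convex in $x$ and
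concave in $y$, and consider the problem
\begin{equation}\label{eq:problem}
\underset{x\in X}{\operatorname{minimize}}~\,\underset{y\in Y}{\operatorname{maximize}}~f(x,y).
\end{equation}
We assume that \eqref{eq:problem} has a \emph{saddle-point} $z^*=(x^*,y^*)\in X\times Y$,
so that
\begin{equation}\label{eq:saddle}
(\forall (x,y)\in X\times Y)\quad f(x^*,y)\le f(z^*)\le f(x,y^*).
\end{equation}
Our purpose is to give a short proof of the main results of Ouyang
\cite[Theorems~3.1 and~3.2]{Ouyang}, which recover the value $f(z^*)$ from the iterates of
the subgradient method by two kinds of averaging. They are stated together as
Theorem~\ref{thm:main} below.

\subsection{Related work}

The method goes back to Arrow, Hurwicz and Uzawa \cite{AHU}. For a constant step size,
Nedi\'c and Ozdaglar \cite[Proposition~3.1]{NO} estimated the averaged function values and
the function value at the averaged iterates. To control the latter, they need the iterates
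to be bounded. Ouyang \cite{Ouyang} extended their estimates to variable step sizes and
proved the boundedness separately, by adapting an argument from Boyd's notes \cite{Boyd}.

Another standard approach bounds the gap $f(\hat{x}_k,y)-f(x,\hat{y}_k)$ at the averaged
iterate $(\hat{x}_k,\hat{y}_k)$; see \cite[Section~3]{NJLS} for bounded domains. Mokhtari,
Ozdaglar and Pattathil \cite{MOP} combine it with a bound on the iterates to obtain
convergence of function values for the optimistic gradient and extragradient methods on
unbounded domains. For the continuous-time Arrow--Hurwicz system, Niederl\"ander
\cite[Propositions~2.3 and~2.5]{Nied} obtains boundedness and a gap estimate from a single
inequality.

The ingredients of our proof come from this literature. The telescoping estimate is the
classical one for the subgradient method. It appears in \cite{NO,Ouyang}, and as a regret
bound in \cite{Zinkevich}. The use of regret bounds to locate the value of a game is
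familiar from \cite{FS}. Testing the estimate at the averaged iterate is done in
\cite{NO,Ouyang}, and keeping its final distance term to bound the iterates is a common
device, used for instance in \cite{MOP,Nied}. What we add is the averaged saddle-point
condition \eqref{eq:mean}, which makes the separate parts of the earlier arguments
instances of one statement.

\subsection{Comparison with related work}

We know of no proof of Theorem~\ref{thm:main} in the literature other than the original
one. We therefore compare our proof both with that one and with the shortest alternative
we know, an adaptation of the gap argument.
\begin{itemize}
\item The proof in \cite{Ouyang} uses five lemmas, the subdifferential characterization of
saddle-points, and Rockafellar's theorem \cite{Rockafellar} on the monotonicity of the
saddle operator. It telescopes in each variable to estimate function values, and then
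again in the product space to bound the iterates. Our proof has one lemma and, up to
symmetry, one telescoping sum. It uses no optimality conditions and no monotone operators.

\item In the gap argument one adds the estimates for the two variables and tests the result
at three points. The point $z^*$ bounds the iterates. The mixed points $(x^*,\hat{y}_k)$
and $(\hat{x}_k,y^*)$, each combined with one half of \eqref{eq:saddle}, bound
$f(\hat{x}_k,\hat{y}_k)$ from above and below. This proves only one of the two limits. The
values $f(x^i,y^i)$ cancel in the gap, so for the other limit one must return to the
one-variable estimates and test them again. Our proof needs neither the gap nor the mixed
points. Two applications of the lemma give both limits, and the first application also
bounds the iterates.

\item Nothing is lost by the shortening. The same computation applies to arbitrary step
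sizes and gives optimal constants (Theorem~\ref{thm:rate} and Example~\ref{ex:sharp}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} recalls the algorithm and
gives the proof, which consists of Lemma~\ref{lem:main} and the few lines after
Theorem~\ref{thm:main}. The error bounds that close that section and the example in
Section~\ref{sec:example} are supplements, on which the proof does not depend.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\mathbf{N}=\{0,1,2,\dots\}$ and $\mathbf{R}_+=[0,\infty)$. The projector onto a
nonempty closed convex set $C$ is denoted by $\Pro_C$. For
$\bar{z}=(\bar{x},\bar{y})\in X\times Y$, the relations $g\in\partial_xf(\bar{z})$ and
$h\in\partial_y(-f)(\bar{z})$ mean that, for all $x\in X$ and $y\in Y$,
\begin{equation}\label{eq:subgradient}
\innp{g,x-\bar{x}}\le f(x,\bar{y})-f(\bar{z})
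\quad\text{and}\quad
\innp{h,y-\bar{y}}\le f(\bar{z})-f(\bar{x},y).
\end{equation}
Taking $f$ to be real-valued loses no generality relative to \cite{Ouyang}. There the
functions $f(\cdot,y)$ may not take the value $-\infty$ and the functions $f(x,\cdot)$ may
not take the value $+\infty$, so $f$ is finite on $X\times Y$.

Besides Jensen's inequality for finite convex combinations, we need one textbook fact.

\begin{fact}[{\cite[Proposition~4.16]{BC}}]\label{fact:proj}
If $C$ is a nonempty closed convex subset of a real Hilbert space, then $\Pro_C$ is
nonexpansive. In particular, $\norm{\Pro_Cu-c}\le\norm{u-c}$ for every point $u$ of the
space and every $c\in C$.
\end{fact}

\section{Alternating subgradient methods}\label{sec:method}

\subsection{Algorithm}

Fix $z^0=(x^0,y^0)\in X\times Y$ and step sizes $t_k\ge0$ with $t_0>0$. The method of
\cite{Ouyang} produces the iterates $z^k=(x^k,y^k)$ by
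\begin{equation}\label{eq:algorithm}
(\forall k\in\mathbf{N})\quad
x^{k+1}=\Pro_X(x^k-t_kg_k),\qquad y^{k+1}=\Pro_Y(y^k-t_kh_k),
\end{equation}
where the subgradients $g_k\in\partial_xf(z^k)$ and $h_k\in\partial_y(-f)(z^k)$ are assumed
to exist. We keep the name ``alternating'' from \cite{Ouyang}, although both subgradients
are taken at the same point. Put
\[
T_k=\sum_{i=0}^kt_i,\qquad
\hat{z}_k=(\hat{x}_k,\hat{y}_k)=\frac1{T_k}\sum_{i=0}^kt_iz^i,\qquad
\hat{f}_k=\frac1{T_k}\sum_{i=0}^kt_if(z^i),\qquad
E_k=\sum_{i=0}^kt_i^2\norm{(g_i,h_i)}^2.
\]

\subsection{Convergence results}

The hypothesis of the following lemma says that $z$ satisfies the saddle-point inequalities
on average against $z^0,\dots,z^k$.

\begin{lemma}\label{lem:main}
Let $k\in\mathbf{N}$, and let $z=(x,y)\in X\times Y$ satisfy
\begin{equation}\label{eq:mean}
\frac1{T_k}\sum_{i=0}^kt_if(x,y^i)\le f(z)\le\frac1{T_k}\sum_{i=0}^kt_if(x^i,y).
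\end{equation}
Then both $\norm{z^{k+1}-z}^2$ and $2T_k\abs{\hat{f}_k-f(z)}$ are at most
$\norm{z^0-z}^2+E_k$.
\end{lemma}

\begin{proof}
Using Fact~\ref{fact:proj}, expanding the square, and applying \eqref{eq:subgradient}, we get
\[
\norm{x^{i+1}-x}^2\le\norm{x^i-t_ig_i-x}^2
\le\norm{x^i-x}^2-2t_i\bigl(f(z^i)-f(x,y^i)\bigr)+t_i^2\norm{g_i}^2.
\]
Summing over $i\le k$ and using the left half of \eqref{eq:mean} gives \eqref{eq:x} below.
Exchanging the two variables and replacing $f$ by $-f$ swaps the halves of \eqref{eq:mean}
and gives \eqref{eq:y}:
\begin{subequations}
\begin{align}
\norm{x^{k+1}-x}^2+2T_k\bigl(\hat{f}_k-f(z)\bigr)
&\le\norm{x^0-x}^2+\textstyle\sum_{i=0}^kt_i^2\norm{g_i}^2,\label{eq:x}\\
\norm{y^{k+1}-y}^2-2T_k\bigl(\hat{f}_k-f(z)\bigr)
&\le\norm{y^0-y}^2+\textstyle\sum_{i=0}^kt_i^2\norm{h_i}^2.\label{eq:y}
\end{align}
\end{subequations}
Their sum is the first bound. Taken separately they give the second, because each
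right-hand side is at most $\norm{z^0-z}^2+E_k$.
\end{proof}

\begin{theorem}[{Ouyang \cite[Theorems~3.1 and~3.2]{Ouyang}}]\label{thm:main}
Suppose that $\norm{(g_k,h_k)}\le G$ for all $k\in\mathbf{N}$, that
$\sum_{i=0}^\infty t_i=\infty$, and that $\sum_{i=0}^\infty t_i^2=S<\infty$. Then
\[
\hat{f}_k\to f(z^*)\qquad\text{and}\qquad f(\hat{z}_k)\to f(z^*).
\]
\end{theorem}

\begin{proof}
We have $E_k\le G^2S$. By \eqref{eq:saddle}, the point $z^*$ satisfies \eqref{eq:mean} for
every $k$, so Lemma~\ref{lem:main} shows that the sequences $z^k$ and
$T_k(\hat{f}_k-f(z^*))$ are bounded. Hence the averages $\hat{z}_k\in X\times Y$ are
bounded too. By Jensen's inequality for the concave function $f(\hat{x}_k,\cdot)$ and the
convex function $f(\cdot,\hat{y}_k)$, the point $\hat{z}_k$ also satisfies \eqref{eq:mean},
so the lemma shows that $T_k(\hat{f}_k-f(\hat{z}_k))$ is bounded. Since $T_k\to\infty$, both
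limits follow.
\end{proof}

The statements in \cite{Ouyang} also name a constant $R$ with $\norm{z^0}\le R$ and
$\norm{z^*}\le R$. Such a constant always exists, so we have left it out.

Keeping track of constants gives the following bounds, for any step sizes and subgradients
in \eqref{eq:algorithm}.

\begin{theorem}\label{thm:rate}
Let $k\in\mathbf{N}$, and put $d=\norm{z^0-z^*}$ and $\rho_k=(d^2+E_k)^{1/2}$. Then
\begin{equation}\label{eq:rate}
\abs{\hat{f}_k-f(z^*)}\le\frac{\rho_k^2}{2T_k}
\qquad\text{and}\qquad
\abs{f(\hat{z}_k)-f(z^*)}\le\frac{2\rho_k^2}{T_k}.
\end{equation}
In particular, both limits in Theorem~\ref{thm:main} hold whenever $T_k\to\infty$ and
$E_k/T_k\to0$.
\end{theorem}

\begin{proof}
As before, $z^*$ and $\hat{z}_k$ satisfy \eqref{eq:mean}. Lemma~\ref{lem:main} at $z^*$
gives the first bound. Since $(E_i)_{i\in\mathbf{N}}$ is nondecreasing, the lemma also
places $z^0,\dots,z^k$, and hence $\hat{z}_k$, within distance $\rho_k$ of $z^*$. Adding
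\eqref{eq:x} at $z^*$ to \eqref{eq:y} at $\hat{z}_k$ yields
\[
2T_k\bigl(f(\hat{z}_k)-f(z^*)\bigr)
\le\norm{z^0-(x^*,\hat{y}_k)}^2+E_k
\le(d+\rho_k)^2+E_k=2\rho_k^2+2d\rho_k\le4\rho_k^2.
\]
Adding \eqref{eq:x} at $\hat{z}_k$ to \eqref{eq:y} at $z^*$ bounds
$2T_k(f(z^*)-f(\hat{z}_k))$ in the same way.
\end{proof}

\section{Toy example}\label{sec:example}

The following example can be solved exactly. It shows that neither of the constants $1/2$
and $2$ in \eqref{eq:rate} can be lowered, even under the hypotheses of
Theorem~\ref{thm:main}.

\begin{example}\label{ex:sharp}
Let $X=\mathbf{R}_+$, $Y=\mathbf{R}$ and $f(x,y)=xy$. Then $z^*=(0,0)$ is a saddle-point
with $f(z^*)=0$. With $(g_i,h_i)=(y^i,-x^i)$, the scheme \eqref{eq:algorithm} reads
\[
x^{i+1}=\max\{x^i-t_iy^i,0\},\qquad y^{i+1}=y^i+t_ix^i.
\]
Fix $\varphi\in\{\pi/2,\pi\}$ and an integer $n\ge3$, and put $\theta=\varphi/n$ and
$r=(\cos\theta)^{-n}\ge1$. Start at $z^0=(\sin\varphi,\cos\varphi)$, and take
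$t_i=\tan\theta$ for $i<n$ and $t_i=1/i$ for $i\ge n$. By induction and the angle
subtraction formulas,
\[
z^i=(\cos\theta)^{-i}\bigl(\sin(\varphi-i\theta),\cos(\varphi-i\theta)\bigr)
\quad(0\le i\le n),\qquad z^i=(0,r)\quad(i\ge n).
\]
Thus the hypotheses of Theorem~\ref{thm:main} hold with $G=r$. Moreover, $d=1$, and for all $k$
\[
E_k\le\varepsilon_n:=r^2\Bigl(n\tan^2\theta+\sum_{i=n}^\infty i^{-2}\Bigr).
\]
As $n\to\infty$, we have $r\to1$ and $\varepsilon_n\to0$. Now let $k\ge n$.
\begin{enumerate}
\item[(i)] If $\varphi=\pi/2$, then $y^0=0$. Squaring the recursion for $y^i$ and summing gives
\[
2T_k\hat{f}_k=r^2-\sum_{i=0}^kt_i^2(x^i)^2\ge1-\varepsilon_n.
\]
\item[(ii)] If $\varphi=\pi$, then $y^0=-1$. Summing the recursion for $y^i$ gives
$T_k\hat{x}_k=r+1$. Since $\hat{y}_k\to r$ as $k\to\infty$,
\[
\lim_{k\to\infty}T_kf(\hat{z}_k)=r(r+1)\ge2.
\]
\end{enumerate}
In both cases $\rho_k^2\le1+\varepsilon_n$. Taking $n$ large therefore rules out any
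smaller constant in the first bound of \eqref{eq:rate} by (i), and in the second by (ii).
\end{example}

\section{Conclusion}\label{sec:conclusion}

Both convergence theorems of \cite{Ouyang}, and the boundedness of the iterates, follow
from one estimate for points that satisfy the saddle-point inequalities on average. A
saddle-point is such a point by definition, and the average of the iterates is one by
Jensen's inequality. The values of $f$ at these two points are therefore close to the same
number $\hat{f}_k$, and hence to each other. The resulting error bounds have optimal
constants.

\begin{thebibliography}{99}

\bibitem{AHU}
K.~J. Arrow, L.~Hurwicz, and H.~Uzawa.
\emph{Studies in Linear and Non-Linear Programming}.
Stanford University Press, 1958.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, second edition, 2017.

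\bibitem{Boyd}
S.~Boyd.
Subgradient methods.
Lecture notes for EE364b, Stanford University.

\bibitem{FS}
Y.~Freund and R.~E. Schapire.
Adaptive game playing using multiplicative weights.
\emph{Games and Economic Behavior}, 29:79--103, 1999.

\bibitem{MOP}
A.~Mokhtari, A.~Ozdaglar, and S.~Pattathil.
Convergence rate of $\mathcal{O}(1/k)$ for optimistic gradient and extragradient methods in
smooth convex-concave saddle point problems.
\emph{SIAM Journal on Optimization}, 30(4):3230--3251, 2020. arXiv:1906.01115.

\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar.
Subgradient methods for saddle-point problems.
\emph{Journal of Optimization Theory and Applications}, 142(1):205--228, 2009.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{Nied}
S.~K. Niederl\"ander.
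On the Arrow--Hurwicz differential system for linearly constrained convex minimization.
arXiv:2301.00177, 2023.

\bibitem{Ouyang}
H.~Ouyang.
Alternating subgradient methods for convex-concave saddle-point problems.
arXiv:2305.15653, 2023.

\bibitem{Rockafellar}
R.~T. Rockafellar.
Monotone operators associated with saddle-functions and minimax problems.
In \emph{Nonlinear Functional Analysis}, Proceedings of Symposia in Pure Mathematics,
volume~18, part~1, pages 241--250. American Mathematical Society, 1970.

\bibitem{Zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{Proceedings of the 20th International Conference on Machine Learning},
pages 928--936, 2003.

\end{thebibliography}

\end{document}
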